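# On the Ability of Depth to Replace Edges in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing edges makes a graph neural network (GNN) cheaper to run, but can weaken the interactions it models between vertices. We ask how much additional depth makes up for the removed edges, and determine the rate of exchange. Following Razin, Verbin and Cohen, we measure interaction across a partition of vertices by its *walk index* and by the *separation rank* of a GNN with product aggregation. For every $\beta\in(0,1)$ and $\gamma>2/(1+\beta)$, every connected $n$-vertex graph has a subgraph with $O(n^{1+\beta})$ edges on which depth $\gamma L+O(1)$ attains at least the walk index that depth $L$ attains on the original graph. For sufficiently wide networks, the same holds for separation rank. One subgraph serves all depths, partitions and target vertices, and no rate below $2/(1+\beta)$ is possible. For graph prediction at a given depth, a nearly linear number of edges suffices at depth $2L+O(\log L)$. These results rest on a counting analogue of graph spanners.

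## 1 Introduction

The cost of message passing grows with the number of edges, so large graphs are often sparsified before a GNN is applied. Classical sparsifiers come with guarantees for cuts, spectra or distances. For a GNN, one would like a guarantee on the interactions that the network can model.

Razin et al. (2023) made this goal precise. They related the separation rank of a depth $L$ GNN across a partition to its walk index, which counts the walks of length $L-1$ that start on the partition's boundary. They also proposed Walk Index Sparsification (WIS), a greedy rule that tries to keep selected walk indices large, and evaluated it empirically.

Deleting edges destroys walks, whereas adding layers creates them. This suggests a question that, to our knowledge, has not been studied: *given a budget of edges, how much deeper must a GNN be so that no partition loses any interaction?*

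We show that with $n^{1+\beta}$ edges, the critical factor by which depth must grow is
$$\frac{2}{1+\beta}.$$
In particular, the factor stays below two however small $\beta$ is. In contrast, a method that thins all neighborhoods evenly can need a factor of $1/\beta$.

The main step concerns graphs alone. We construct a sparse subgraph $H$ of $G$ such that, between every two vertices and for every $l$, $H$ has at least as many walks of length $\gamma l+O(1)$ as $G$ has of length $l$. A spanner guarantees only that one such walk exists.

Sections 2 and 3 give the definitions, Section 4 states the results, Section 5 describes the resulting algorithm, and Section 6 concludes. Appendix A reviews related work, Appendix B examines the width assumption, and Appendix C contains the full proofs.

## 2 Preliminaries

### 2.1 Notation

Graphs are undirected and contain all self-loops, which are never removed or counted as edges. Subgraphs keep all vertices. The input graph $G=(V,E)$ is connected and has $n\ge2$ vertices. We write $\mathcal N(v)\ni v$ for the neighborhood of $v$, and $\Delta\ge2$ for an upper bound on all neighborhood sizes. Logarithms are in base two.

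The adjacency matrix $A_G$ has ones on its diagonal, and $(A_G^l)_{uv}$ counts the walks of length $l$ from $u$ to $v$. Inequalities between vectors or matrices are entrywise. We will often use
$$A_G^{l+1}\ge A_G^l,\qquad A_G^{l+2}\ge2A_G^l. \tag{1}$$
The first holds in every graph. The second holds in connected graphs, since $(A_G^2)_{vv}=|\mathcal N(v)|\ge2$.

A partition is given by a set $\emptyset\ne I\subsetneq V$. An edge is *crossing* if it joins $I$ to $I^c$. The *boundary* $C^G_I$ is the set of endpoints of crossing edges.

### 2.2 Separation Rank and Walk Index

Let $f$ be a function of vertex features $X=(x_v)_{v\in V}$. Its *separation rank* with respect to $I$ (Beylkin and Mohlenkamp, 2002) is the least $R$ for which
$$f(X)=\sum_{r=1}^Rg_r(X_I)\,\bar g_r(X_{I^c}).$$
For a polynomial, this is the rank of the coefficient matrix whose rows and columns are indexed by monomials in $X_I$ and $X_{I^c}$, respectively.

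A *target* is $T=V$ for graph prediction, or $T=\{t\}$ for prediction at a vertex $t$. The *walk index* (Razin et al., 2023) is
$$\mathrm{WI}^G_{l,T}(I):=\sum_{v\in C_I^G}(A_G^l\mathbf 1_T)(v).$$

## 3 Graph Neural Networks

We use the architecture of Razin et al. (2023). A GNN with product aggregation, depth $L$ and width $D$ computes
$$h^{(0,v)}=x_v,\qquad h^{(l,v)}=\bigodot_{u\in\mathcal N(v)}W^{(l)}h^{(l-1,u)}\in\mathbb R^D,\qquad f=W^{(o)}\bigodot_{v\in T}h^{(L,v)}\in\mathbb R,$$
where $\odot$ is the entrywise product. We assume that the features have dimension at least $D$.

Let $\mathrm{sep}^G_{L,T}(I)$ be the largest separation rank of $f$ over all weights, with the width understood from context. Almost all weights attain it, because the minors of the coefficient matrix are polynomials in the weights. Theorem 2 of Razin et al. (2023) gives, for every graph,
$$\log\mathrm{sep}^G_{L,T}(I)\le\big(4\,\mathrm{WI}^G_{L-1,T}(I)+1\big)\log D, \tag{2}$$
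and for vertex prediction the term $+1$ may be omitted.

Multiplying messages by nonzero edge weights only rescales $f$. The reweighting used by spectral sparsifiers therefore cannot restore separation rank.

## 4 Theoretical Analysis: The Rate of Exchange Between Edges and Depth

### 4.1 Overview and Implications

**Definition 1.** Fix a target $T$ and a width $D$. A subgraph $H$ *at depth $L'$ preserves $G$ at depth $L$* if, for every partition $I$,
$$\mathrm{WI}^H_{L'-1,T}(I)\ge\mathrm{WI}^G_{L-1,T}(I)\qquad\text{and}\qquad\mathrm{sep}^H_{L',T}(I)\ge\mathrm{sep}^G_{L,T}(I). \tag{3}$$

The first inequality does not involve the width. The second says that, across all partitions at once, almost every network on $H$ models interactions at least as strong as those of every network of the same width on $G$.

**Theorem 1** (informally stated). *For wide networks, every graph has a subgraph with $O(n^{1+\beta})$ edges that at depth about $\frac{2}{1+\beta}L$ preserves it at depth $L$. The rate $\frac2{1+\beta}$ is optimal.*

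Thus, in the worst case, the conserved quantity is depth times the logarithm of the edge budget. On a dense graph, the number of messages in a forward pass falls from $\Theta(Ln^2)$ to $O(Ln^{1+\beta})$.

For the statement on separation rank, "wide" means $D\ge L\Delta^{L+O(1)}$, roughly the worst-case number of walks leaving a vertex. Large width is also needed for the bounds of Razin et al. (2023) to be close, since their lower bound on log separation rank is always $O(D)$.

### 4.2 Formal Presentation

We begin with the graph-theoretic result.

**Theorem 2.** *For every $\beta\in(0,1)$ and $\gamma>2/(1+\beta)$ there is an integer $B$ such that every $G$ has a subgraph $H$ with at most $Bn^{1+\beta}$ edges and*
$$A_H^{\lfloor\gamma l\rfloor+B}\ge A_G^l\qquad\text{for all }l\ge0.$$

It is derived from a version for one vector and one length.

**Proposition 1.** *Let $K\in[1,\Delta]$ and $\gamma=2\log\Delta/\log(K\Delta)$. For every $l\ge1$ and vector $y\ge0$, the graph $G$ has a connected subgraph $H$ with $O(Knl^2\log^4\Delta)$ edges and*
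$$A_H^{\lfloor\gamma l\rfloor+4}\,y\ge A_G^l\,y.$$

*Proof sketch (proofs in Appendices C.1 and C.2).* Independent sampling of edges at rate $p$ typically loses a factor $p$ per step. We correlate the choices at each vertex so that the loss is $p$ per *two* steps, from every starting vertex. To recover this loss, we prove a dichotomy for each density $c$: the walks either lie in a subgraph with $O(cnl)$ edges, or their number keeps growing by a factor $c$ per extra step. Taking $p\approx K/c$, length $l'$ suffices once $(K/c)^{l'/2}c^{l'-l}\ge1$, which gives the rate. For Theorem 2, we apply the proposition inside balls of slow growth and concatenate the resulting inequalities. ∎

Our main result transfers this to GNNs.

**Theorem 3.** *For every $\beta\in(0,1)$ and $\gamma>2/(1+\beta)$ there is a constant $B$ with the following property. Every $G$ has a subgraph $H$ with at most $Bn^{1+\beta}$ edges that at depth $L'$ preserves $G$ at depth $L$, for all targets and all*
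$$L\ge1,\qquad L'\ge\gamma L+B,\qquad D\ge L\Delta^{L+B}.$$

If the depth and target are known in advance, the budget can be nearly linear and the additive term explicit.

**Theorem 4.** *Let $K\in[1,\Delta]$ and $\gamma=2\log\Delta/\log(K\Delta)$. For every $L\ge1$ and target $T$, the graph $G$ has a subgraph with $O(KnL^2\log^4\Delta)$ edges that at depth $L'$ preserves $G$ at depth $L$ whenever*
$$L'\ge\gamma L+2\log(L+5)+23,\qquad D\ge64(L+5)\Delta^{L+5}.$$

*Proof sketch (proofs in Appendix C.3).* Take a maximal induced matching of crossing edges in $H$. The walks from the boundary in $G$ can be charged to slightly longer walks from this matching. A triangular submatrix of the network's coefficient matrix converts those walks into separation rank. A few more layers absorb the remaining gap from (2). ∎

The complete graph shows that the rates are optimal.

**Theorem 5.** *Let $G$ be the complete graph and $L\ge3$. Let $H$ be a subgraph with $m$ edges and neighborhoods of size at most $d$. Suppose that either inequality in (3) holds for some partition, some target and some $D\ge n^{L-1}$. Then*
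$$L'\ge\frac{(L-3)\log n-\log(5L)}{\log\min\{\sqrt{2m+n},\,d\}},$$
*where we take $d\ge2$.*

*Proof sketch (proof in Appendix C.4).* Walk counts grow by a factor $n$ per step in $G$. In $H$ their growth is bounded by the spectral radius, which is at most $\min\{\sqrt{2m+n},d\}$. ∎

For $m=O(n^{1+\beta})$ and $n\to\infty$, the bound tends to $\frac2{1+\beta}(L-3)$. Taking $L$ large shows that Theorem 3 fails for every $\gamma<2/(1+\beta)$. So does Theorem 2, from which it is derived. The same bound matches the rate in Theorem 4 when $\Delta=n$.

## 5 Application: Edge Sparsification With a Guarantee

The proofs are constructive. Their core is the following procedure, which establishes Proposition 1. The *two-step sample* that it calls is described in the proof of Lemma 1.

> **Algorithm 1.**
> **Input:** $G$, a vector $y\ge0$, an even length $l$, and $K\in[1,\Delta]$.
>
> 1. Let $l'$ be the least even integer exceeding $2l\log\Delta/\log(K\Delta)$. Set $K'=4K\log\Delta$, $c=\Delta$ and $G'=G$. Let $H$ be a spanning tree of $G$.
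> 2. While $c>2K'$:
>    - Halve $c$.
>    - For $0\le r<l'/2$, add to $H$ a two-step sample of $G'$ with rate $K'/c$ and vector $A_{G'}^{2r}y$.
>    - Mark each vertex $u$ with $(A_{G'}^{s+l'-l}y)(u)<c^{l'-l}(A_{G'}^sy)(u)$ for some $0\le s<l$. Delete from $G'$ the edges with no marked endpoint.
> 3. Return $H\cup G'$.

The two-step sample lets a few vertices keep most of their edges. Such imbalance is necessary. By Theorem 5, a subgraph of the complete graph with degrees $O(n^\beta)$ needs rate at least $1/\beta>2/(1+\beta)$. With high probability this applies to uniform pruning. It also applies to sampling by effective resistance (Spielman and Srivastava, 2011), which is uniform on the complete graph.

The 1-WIS rule of Razin et al. (2023) was designed for singleton partitions, and has no such guarantee for general ones. It deletes an edge whose smaller endpoint degree is largest. On two equal cliques joined by one edge, it deletes the joining edge first. The walk index between the cliques is then zero at every depth.

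## 6 Conclusion

### 6.1 Summary

Depth can replace edges with no loss of walk index and, in wide networks, no loss of separation rank. With $n^{1+\beta}$ edges, the optimal rate of exchange is $2/(1+\beta)$ for both graph and vertex prediction.

### 6.2 Limitations and Future Work

The results compare strengths of interaction. They do not say that the sparse network computes the same functions or reaches the same accuracy, and we report no experiments. The statements on separation rank require product aggregation and very large width. Appendix B shows that the exponent of the width in Theorem 4 is essentially optimal.

We have not optimized the additive constants. We also do not know whether Theorem 2 holds at the endpoint $\gamma=2/(1+\beta)$.

## A Related Work

**Interactions in GNNs.** The walk index, the bound (2) and the goal of preserving interactions under sparsification are due to Razin et al. (2023); see also Razin (2024). Lemma 3 uses their choice of weights. It treats the matched pairs as independent variables, whereas their proof gives all selected vertices on one side the same feature vector. Its triangularity argument follows the idea of leading diagonals in Forbes et al. (2016).

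**Spanners and spectral sparsifiers.** The spanners of Elkin and Peleg (2004) give the inequality of Theorem 2 for the supports of the two matrices, at rate $1+\epsilon$. Theorems 2 and 5 determine the price of preserving the counts as well. Our passage from one vector to all pairs uses ball growing (Awerbuch, 1985) and the geometric distance scales of those spanners.

Spectral and singular value sparsifiers (Batson et al., 2012; Ahmadinejad et al., 2023; Anand, 2026) approximate Laplacians or random walk operators, and Krishnagopal (2026) derives stability of GNN representations from spectral approximation. These guarantees concern reweighted graphs, and do not preserve the number of walks.

**Sampling.** Correlating edge choices so that small patterns survive appears in Pagh and Tsourakakis (2012). The random budgets in Lemma 1 resemble priority sampling (Duffield et al., 2007). Favoring hubs is a known heuristic (Hamann et al., 2016).

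## B Tightness of the Width Requirement

With $K=1$, Theorem 4 keeps $O(nL^2\log^4\Delta)$ edges. The next proposition shows that its conclusion fails at widths below $\Delta^{(1-\varepsilon)(L-1)}$, even if the depth may grow by an arbitrary function of $L$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$, $L\ge2$ and $T=V$. For all large integers $b$ there is a graph $G$ with $\Delta=b+1$ and at least $nb^{1-\varepsilon}/2$ edges that has the following property. If a subgraph with at most half of the edges at depth $L'$ preserves $G$ at depth $L$, for a width $2\le D\le b^{(1-\varepsilon)(L-1)}$, then $L'=\Omega(\sqrt{b^\varepsilon/\log b})$.*

*Proof.* Let $q=\lceil b^{1-\varepsilon}\rceil$. Let $G$ be the incidence graph of the points of $\{1,\dots,b\}^q$ and the axis-parallel lines. It is connected, and has $qb^q$ edges and at most $2b^q$ vertices.

For each hyperplane $\{x:x_i=a\}$, match its points to their lines in direction $i$. These matchings are induced, have $b^{q-1}$ edges each, and partition the edges of $G$. In one of them, at least half of the edges are missing from the subgraph $H$. Let $I$ be the set of points on those missing edges.

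Every vertex of $G$ starts at least $q^{L-1}\ge D$ walks of length $L-1$. Lemma 3 and $\binom{2D-2}{D-1}\ge2^{D-1}$ give
$$\log\mathrm{sep}^G_{L,V}(I)\ge(D-1)b^{q-1}/2.$$
In $H$, every crossing edge meets one of the $(q-1)b^{q-2}$ lines contained in the hyperplane. Lemma 5 gives
$$\log\mathrm{sep}^H_{L',V}(I)\le(D-1)\big(1+qb^{q-2}L'(L'+1)\log(b+2)\big).$$
Comparing the two bounds proves the claim. ∎

## C Deferred Proofs

### C.1 Proof of Proposition 1

The two lemmas below do not assume connectivity.

**Lemma 1** (two-step sample). *Let $G$ have $m$ edges, and let $p\in[1/\Delta,1]$ and $y\ge0$. There is a subgraph $F$ with $O((n+pm)\log^2\Delta)$ edges and $A_F^2y\ge pA_G^2y$.*

*Proof.* Put $\kappa=16\ln\Delta$. If $p\ge1/\kappa$, take $F=G$. Otherwise, draw independent variables $U_z$, for $z\in V$, uniformly from $(0,1/\kappa]$. Write $a_z=p\,(A_Gy)(z)$. We select edges in two rounds.

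*First round.* Each $z$ keeps its edges to the $\lceil|\mathcal N(z)|\min\{1,p/U_z\}\rceil$ members of $\mathcal N(z)$ on which $y$ is largest. Then
$$(A_Fy)(z)\ge\frac{a_z}{\max\{U_z,p\}}. \tag{4}$$
We have
$$\mathbb E\min\{1,p/U_z\}=\kappa p\Big(1+\ln\frac1{\kappa p}\Big)\le\kappa p(1+\ln\Delta).$$
So this round keeps $O((n+pm)\log^2\Delta)$ edges in expectation.

*Second round.* Fix $v$, and let $\tau=\sum_{z\in\mathcal N(v)}a_z=p(A_G^2y)(v)$. We may assume $\tau>0$. If some $z\in\mathcal N(v)$ has $\kappa a_z\ge\tau$, keep $\{v,z\}$. By (4), $(A_F^2y)(v)\ge\kappa a_z\ge\tau$.

Otherwise $\pi_z:=\max\{p,a_z/\tau\}<1/\kappa$ for all $z\in\mathcal N(v)$. Keep $\{v,z\}$ whenever $U_z\le\pi_z$. This costs at most $\kappa(p|\mathcal N(v)|+1)$ edges in expectation. By (4),
$$(A_F^2y)(v)\ge Z:=\sum_{z\in\mathcal N(v)}\mathbf 1[U_z\le\pi_z]\,\frac{a_z}{\pi_z}.$$
The summands are independent and lie in $[0,\tau]$, and $\mathbb EZ=\kappa\tau$. Chernoff's bound gives
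$$\Pr(Z<\tau)\le\Pr(Z\le\kappa\tau/2)\le e^{-\kappa/8}=\Delta^{-2}.$$
If $Z<\tau$, keep all of the at most $\Delta^2$ edges that meet $\mathcal N(v)$. Then $(A_F^2y)(v)=(A_G^2y)(v)$. This repair costs at most one edge in expectation.

The required inequality now holds for every outcome, and some outcome has at most the expected number of edges. ∎

**Lemma 2** (sparse or growing). *For a graph $G$, a vector $y\ge0$, integers $l,j\ge1$ and a real $c\ge1$, there is a subgraph $G'$ with at most $2cnl$ edges and*
$$A_G^ly\le A_{G'}^ly+l\,c^{-2j}A_G^{l+2j}y.$$

*Proof.* Given $x\ge0$, call $u$ *slow for $x$* if $(A_G^{2j}x)(u)<c^{2j}x(u)$. We claim that at most $2cn$ edges meet slow vertices.

Form a bipartite graph with a copy of $V$ on the left and a copy of the slow vertices on the right, joining $z$ to $u$ when $(A_G)_{zu}=1$. Suppose that some nonempty set of its vertices induces minimum degree at least $c$. Let $u$ be a right vertex of this set with the least value of $x$. At least $c^{2j}$ walks of length $2j$ start at $u$ and stay in the set. They give distinct walks in $G$, and each ends at a vertex of value at least $x(u)$. This contradicts the slowness of $u$.

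We can therefore exhaust the bipartite graph by repeatedly deleting a vertex of degree less than $c$. It has at most $2n$ vertices, so the claim follows.

Let $x_s=A_G^sy$. Let $G'$ consist of the edges meeting a vertex that is slow for one of $x_0,\dots,x_{l-1}$. For $s<l$, split $x_s$ into its entries on slow vertices and the rest. This gives
$$x_{s+1}=A_Gx_s\le A_{G'}x_s+c^{-2j}x_{s+1+2j}.$$
Iterating and using $A_{G'}\le A_G$, we obtain
$$x_l\le A_{G'}^ly+c^{-2j}\sum_{s=0}^{l-1}A_{G'}^{l-1-s}x_{s+1+2j}\le A_{G'}^ly+l\,c^{-2j}x_{l+2j}.\qquad∎$$

*Proof of Proposition 1.* Note that $1\le\gamma\le2$. First suppose that $l$ is even. Let $l'$ be the least even integer exceeding $\gamma l$, so that $l+2\le l'\le\gamma l+2$.

Put $K'=4K\log\Delta$ and $c_i=\Delta/2^i$. Let $k\ge0$ be least with $c_k\le2K'$. Then $k\le\log\Delta$, and $c_{i+1}>K'$ for $i<k$.

Starting from $G_0=G$, obtain $G_{i+1}$ from $G_i$ by Lemma 2, with $c=c_{i+1}$ and $2j=l'-l$. Each $G_i$ has at most $2c_inl$ edges, and
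$$A_G^ly\le A_{G_k}^ly+l\sum_{i<k}c_{i+1}^{\,l-l'}A_{G_i}^{l'}y. \tag{5}$$

For $i<k$, let $p_i=K'/c_{i+1}\in[1/\Delta,1]$. Apply Lemma 1 to $G_i$ with rate $p_i$ and each of the vectors $A_{G_i}^{2r}y$, for $0\le r<l'/2$. The union $F_i$ of these samples has $O(K'nl^2\log^2\Delta)$ edges. By induction on $r$,
$$A_{F_i}^{l'}y\ge p_i^{l'/2}A_{G_i}^{l'}y. \tag{6}$$

The function $\log c/\log(Kc)$ is nondecreasing for $c>1$. Hence $(Kc)^{l'/2}\ge c^l$ for $1<c\le\Delta$, and so
$$p_i^{l'/2}\ge(4\log\Delta)^{l'/2}c_{i+1}^{\,l-l'}\ge2lk\,c_{i+1}^{\,l-l'}. \tag{7}$$

Let $H$ be the union of $G_k$, all the $F_i$, and a spanning tree. It has $O(Knl^2\log^4\Delta)$ edges. By (1), the first term on the right of (5) is at most $\frac12A_H^{l'}y$. By (6) and (7), so is the second. Thus $A_G^ly\le A_H^{l'}y$.

For odd $l$, apply this to $l+1$ and use (1). In both cases $l'\le\lfloor\gamma l\rfloor+4$. ∎

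### C.2 Proof of Theorem 2

Choose $\beta_0\in(0,\beta)$ with $\gamma_0:=2/(1+\beta_0)<\gamma$. Choose integers $k\ge1$ and $q\ge3$ such that
$$\frac1k<\beta-\beta_0,\qquad\gamma_0q+6\le\gamma(q-2).$$
Put $R_i=q^i$, and let $\mathrm{Ball}(v,R)$ be the set of vertices within distance $R$ of $v$ in $G$.

*Construction.* Every vertex $v$ has an index $i\in\{0,\dots,k-1\}$ with
$$|\mathrm{Ball}(v,R_{i+1})|\le n^{1/k}|\mathrm{Ball}(v,R_i)|,$$
since otherwise $|\mathrm{Ball}(v,R_k)|>n$. Call the least such $i$ the *level* of $v$. Among the vertices of level $i$, choose a maximal set of *centers* whose balls of radius $R_i$ are disjoint. Their balls of radius $R_{i+1}$ have total size at most $n^{1+1/k}$.

For each center $x$ of level $i$, apply Proposition 1 to the graph induced on $\mathrm{Ball}(x,R_{i+1})$. Use the degree bound $\Delta=n$, the budget $K=n^{\beta_0}$, the length $R_{i+1}$, and the standard basis vector $y=e_x$. The rate is then $\gamma_0$. Add the resulting edges to $H$, along with a shortest-path tree of the ball rooted at $x$. The total number of edges is
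$$O\big(kq^{2k}n^{1+\beta_0+1/k}\log^4n\big)=O_{\beta,\gamma}(n^{1+\beta}).$$

*One segment.* Let $v$ have level $i$. By maximality, a center $x$ of level $i$ lies within distance $2R_i$ of $v$ in $G$. The tree ensures the same in $H$. Set
$$\ell=R_{i+1}-2R_i,\qquad\ell'=\lfloor\gamma_0R_{i+1}\rfloor+4+2R_i.$$
Walks of length $R_{i+1}$ from $x$ stay in its ball, and adjacency matrices are symmetric. Therefore
$$e_v^\top A_G^\ell\le e_x^\top A_G^{R_{i+1}}\le e_x^\top A_H^{\lfloor\gamma_0R_{i+1}\rfloor+4}\le e_v^\top A_H^{\ell'}. \tag{8}$$
Here $\ell\ge1$ and $\ell'\le(\gamma_0q+6)R_i\le\gamma\ell$. Also, $\ell'\le B_0:=(2q+6)q^{k-1}$.

*Concatenation.* We prove $A_G^l\le A_H^{\lfloor\gamma l\rfloor+B_0}$ by induction on $l$. Consider the row of a vertex $v$, with $\ell,\ell'$ as above. If $l\le\ell$, the claim follows from (1) and (8). Otherwise, (8) and the induction hypothesis give
$$e_v^\top A_G^l=e_v^\top A_G^\ell A_G^{l-\ell}\le e_v^\top A_H^{\ell'+\lfloor\gamma(l-\ell)\rfloor+B_0}\le e_v^\top A_H^{\lfloor\gamma l\rfloor+B_0}.$$
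Taking $B\ge B_0$ large enough to cover the edge count completes the proof. ∎

### C.3 Proofs of Theorems 3 and 4

A matching $M$ is *induced* if its edges are the only edges among its endpoints $V(M)$.

**Lemma 3.** *Let $L\ge2$, and let $M$ be an induced matching of crossing edges in $G$. For $e\in M$, put $N_e=\sum_{u\in e}(A_G^{L-1}\mathbf 1_T)(u)$. Then*
$$\mathrm{sep}^G_{L,T}(I)\ge\prod_{e\in M}\binom{D+N_e-1}{N_e}.$$

*Proof.* Let $W^{(1)}$ project onto the first $D$ coordinates. Let $W^{(2)}=e_1\mathbf 1^\top$, let $W^{(l)}=e_1e_1^\top$ for $l\ge3$, and let $W^{(o)}=e_1^\top$. Induction on the layer gives
$$f=\prod_{v\in V}s_v^{(A_G^{L-1}\mathbf 1_T)(v)},\qquad s_v=\sum_{d=1}^D\prod_{u\in\mathcal N(v)}x_{u,d}.$$

Set the features outside $V(M)$ to the all-ones vector, which cannot increase separation rank. For $e\in M$, let $\xi_e,\zeta_e\in\mathbb R^D$ be the projected features of its endpoints in $I$ and $I^c$, respectively. Since $M$ is induced, $s_u=\langle\xi_e,\zeta_e\rangle$ for both $u\in e$. The restricted function is thus $gQ$, where $Q$ is a nonzero polynomial with nonnegative coefficients and
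$$g=\prod_{e\in M}\langle\xi_e,\zeta_e\rangle^{N_e}=\sum_{a\in\mathcal A}c_a\,\xi^a\zeta^a,\qquad c_a>0,\qquad|\mathcal A|=\prod_{e\in M}\binom{D+N_e-1}{N_e}.$$

Choose a monomial $\xi^\mu\zeta^\nu$ of $Q$ for which $\mu-\nu$ is lexicographically largest. For $a,a'\in\mathcal A$, consider the coefficient of $\xi^{a+\mu}\zeta^{a'+\nu}$ in $gQ$. It is positive if $a=a'$. If it is nonzero, then $a-a'+\mu-\nu$ is the exponent difference of a monomial of $Q$, so $a\le a'$ lexicographically. These coefficients form a triangular matrix of size $|\mathcal A|$ with positive diagonal. ∎

**Lemma 4.** *Fix $L$ and $T$. Let $H$ be a connected subgraph of $G$, and let $l\ge2$ and $l'\ge0$ satisfy $A_H^{l'}\mathbf 1_T\ge A_G^l\mathbf 1_T$. Suppose that for every $I$ there is an induced matching $M$ of crossing edges in $H$ with*
$$\mathrm{WI}^G_{L-1,T}(I)\le2\sum_{u\in V(M)}(A_G^l\mathbf 1_T)(u). \tag{9}$$
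*Then $H$ at depth $L'$ preserves $G$ at depth $L$ whenever*
$$L'\ge l'+2\log(l+2)+13,\qquad D\ge64(l+2)\Delta^{l+2}.$$

*Proof.* Let $s=\lceil\log(l+2)\rceil+5$. Then
$$L'-1\ge l'+2s,\qquad10(l+2+s)\le2^s\le64(l+2).$$
For $e\in M$, put $n_e=\sum_{u\in e}(A_G^l\mathbf 1_T)(u)\le\Delta^{l+1}$. By (1),
$$N_e:=\sum_{u\in e}(A_H^{L'-1}\mathbf 1_T)(u)\ge2^sn_e.$$
Since $V(M)\subseteq C_I^H$, this and (9) prove the inequality between walk indices.

Let $Y=2^s\Delta^{l+1}$. As $D\ge Y\Delta$, we have
$$\frac{\log(D/Y)}{\log D}\ge\frac{\log\Delta}{\log(Y\Delta)}\ge\frac1{l+2+s}.$$
The number $\binom{D+N-1}{N}$ is nondecreasing in $N$, and is at least $(D/N)^N$ for $N\ge1$. Hence
$$\log\binom{D+N_e-1}{N_e}\ge2^sn_e\log(D/Y)\ge10\,n_e\log D,$$
which is also valid when $n_e=0$. Lemma 3 applied to $H$, followed by (9) and (2), gives
$$\log\mathrm{sep}^H_{L',T}(I)\ge10\sum_{e\in M}n_e\log D\ge5\,\mathrm{WI}^G_{L-1,T}(I)\log D\ge\log\mathrm{sep}^G_{L,T}(I).$$
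For $T=V$, the last step uses that the walk index is at least one, because $G$ is connected. ∎

In both proofs below, given $I$, let $M$ be an inclusion-maximal induced matching of crossing edges in $H$. By maximality, every crossing edge of $H$ has an endpoint in or adjacent to $V(M)$. Thus
$$\text{every vertex of }C_I^H\text{ is within distance two of }V(M). \tag{10}$$
We also use the following observation. If $x\ge0$ and every vertex of a set $C$ is within distance $r$ of $V(M)$ in $G$, then
$$\sum_{v\in C}x(v)\le\sum_{u\in V(M)}(A_G^rx)(u). \tag{11}$$

*Proof of Theorem 3.* Choose $\gamma_1$ with $2/(1+\beta)<\gamma_1<\gamma$. Let $H$ and $B_1$ be given by Theorem 2 for $\gamma_1$. The endpoints of each edge of $G$ are joined in $H$ by a walk of length $\sigma:=\lfloor\gamma_1\rfloor+B_1$. In particular, $H$ is connected.

For a crossing edge, this walk must itself cross the partition. So by (10), each vertex of $C_I^G$ is within distance $\sigma+2$ of $V(M)$. By (11) with $x=A_G^{L-1}\mathbf 1_T$, condition (9) holds with $l=L+\sigma+1$.

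Apply Lemma 4 with $l'=\lfloor\gamma_1l\rfloor+B_1$. The required depth is $\gamma_1L+O(\log(L+1))$ and the required width is $L\Delta^{L+O(1)}$, with constants depending only on $\beta$ and $\gamma_1$. Both conditions follow from those of the theorem for large enough $B$. The subgraph does not depend on $L$, $T$ or $D$. ∎

*Proof of Theorem 4.* We use the following consequence of Theorem 1.1 of Batson et al. (2012), with their parameter $d=36$. For any nonnegative edge weights $w$ on an $n$-vertex graph, there are nonnegative weights $w'$, supported on at most $36n$ of its edges, such that
$$w(\partial J)\le w'(\partial J)\le2w(\partial J)\qquad\text{for all }J\subseteq V.$$
Here $\partial J$ is the set of edges between $J$ and $J^c$.

Let $x=A_G^{L-1}\mathbf 1_T$, and apply this to the weights $w(\{u,v\})=x(u)+x(v)$. Let $H$ be the union of the support of $w'$ and the subgraph of Proposition 1 for $y=\mathbf 1_T$ and $l=L+3$. Then
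$$\mathrm{WI}^G_{L-1,T}(I)\le w(\partial I)\le w'(\partial I)\le\frac12\sum_{v\in C_I^H}w'(\partial\{v\})\le\sum_{v\in C_I^H}w(\partial\{v\}).$$
Moreover,
$$w(\partial\{v\})\le|\mathcal N(v)|\,x(v)+(A_Gx)(v)\le2(A_G^2x)(v).$$
By (10) and (11), the walk index is at most $2\sum_{u\in V(M)}(A_G^4x)(u)$. This is (9) with $l=L+3$. Lemma 4 with $l'=\lfloor\gamma(L+3)\rfloor+4\le\gamma L+10$ completes the proof. ∎

### C.4 Proof of Theorem 5

Let $\lambda\ge1$ be the spectral radius of $A_H$. It is bounded by both the Frobenius norm and the largest row sum, so $\lambda\le\min\{\sqrt{2m+n},d\}$. Also,
$$\mathrm{WI}^H_{L'-1,T}(I)\le\mathbf 1^\top A_H^{L'-1}\mathbf 1\le n\lambda^{L'}.$$

In $G$, every vertex is on the boundary and every entry of $A_G^{L-1}$ equals $n^{L-2}$. The first inequality in (3) therefore implies $n^{L-1}\le n\lambda^{L'}$.

For the second inequality, apply Lemma 3 to a single crossing edge. Since $D\ge n^{L-1}$,
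$$\log\mathrm{sep}^G_{L,T}(I)\ge n^{L-2}\log\frac D{n^{L-2}}\ge\frac{n^{L-2}}L\log D.$$
On the other hand, (2) gives $\log\mathrm{sep}^H_{L',T}(I)\le5n\lambda^{L'}\log D$.

In either case $\lambda^{L'}\ge n^{L-3}/(5L)$, and taking logarithms proves the theorem. ∎

### C.5 Technical Lemma

**Lemma 5.** *If a set $S$ of vertices meets every crossing edge of a graph $H$ with neighborhoods of size at most $\Delta$, then*
$$\log\mathrm{sep}^H_{L,V}(I)\le(D-1)\big(1+|S|\,L(L+1)\log(\Delta+1)\big).$$

*Proof.* Let $f_l$ be the output written as a polynomial in the embeddings of layer $l$, treated as free variables. Let $r_l$ be its separation rank. Then $r_L\le D$ and $f_0=f$.

The polynomial $f_l$ is homogeneous of degree $(A_H^{L-l}\mathbf 1)(v)$ in the embedding of $v$. A rank factorization of its coefficient matrix writes it as a sum of $r_l$ products $P\bar P$ with the same degrees. Here $P$ depends on the embeddings in $I$, and $\bar P$ on those in $I^c$.

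Substitute the update rule of layer $l$ into $P$. The result depends on the embeddings of $I^c$ in layer $l-1$ only through one vector in $\mathbb R^D$ for each $v\in S$:

- for $v\in S\setminus I$, the message $W^{(l)}h^{(l-1,v)}$;
- for $v\in S\cap I$, the entrywise product of the messages that $v$ receives from $I^c\setminus S$.

The result is homogeneous in each of these vectors, of degree at most $\Delta^{L-l+1}$. There are at most $(a+1)^{D-1}$ monomials of degree $a$ in $D$ variables. Expanding in these vectors shows that $P$, after substitution, has separation rank at most $(\Delta+1)^{(L-l+1)(D-1)|S|}$. The same holds for $\bar P$.

Separation rank is subadditive and submultiplicative, so
$$r_{l-1}\le r_l\,(\Delta+1)^{2(L-l+1)(D-1)|S|}.$$
Chaining these bounds for $l=1,\dots,L$ and using $\log D\le D-1$ proves the lemma. ∎
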